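\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Approximation of convex bodies from convex sets of nondegenerate vertex configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case Hausdorff error with which convex subsets of the unit ball in $\R^d$ can be approximated by polytopes whose vertex coordinates range over a convex set of nondegenerate configurations of at most $N$ points. Rieger's cones with prescribed vertex normals achieve the order $N^{-1/(d-1)}$. For $d=2$ we prove that the best error over all convex sets is
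\[N^{-1}\exp\bigl(-\Theta(\sqrt{\log N\log\log N})\bigr).\]
Thus prescribed normals give the optimal exponent but not the optimal rate. We obtain matching bounds of the same precision for unions of convex sets, and deduce that the unconstrained planar rate $N^{-2}$ requires exponentially many of them. For $d\ge3$, provided that the body may first be rotated, we construct a single cone with error $O(N^{-(d-1)/(d(d-2))}\log N)$. This is better by a power of $N$ than what prescribed normals achieve with the same freedom.
\end{abstract}

\section{Introduction}

A numerical method for optimization over convex bodies needs a finitely parameterized family of bodies. When these bodies are polytopes, one would like the parameters to range over a convex set, and one would like no facet or vertex to become redundant as they vary. Redundant half-spaces are a known obstacle in shape optimization \cite{LO}.

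\medskip

Rieger reconciled the two requirements for prescribed facet normals in \cite{RiegerH} and for prescribed vertex normals in \cite{RiegerV}. In the second paper, the coordinates of $N$ points in $\R^d$ range over a polyhedral cone, and in the interior of that cone all $N$ points are vertices. For evenly spread normals, every convex subset of the unit ball is approximated with error $O(N^{-1/(d-1)})$. More recently, Houska, M\"uller and Villanueva \cite{HMV} showed that every accuracy can be reached by a class of polytopes whose facets and vertices both depend affinely on the parameter.

Unrestricted polytopes with $N$ vertices achieve the error $O(N^{-2/(d-1)})$, see \cite{BI,Dudley}. Comparable losses are known to be unavoidable for convex functions that are sampled at fixed points \cite{Bonito} or approximated by convex elements of a linear space \cite{KL}. These lower bounds do not apply to a general convex set of vertex configurations, which need not fix any coordinate or any normal. Its polytopes need not even form a convex set under Minkowski addition \cite[Section 3]{RiegerV}.

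\medskip

This paper asks how much of the loss in \cite{RiegerV} is forced by convexity and nondegeneracy alone. Put
\[\omega(n):=\sqrt{\log n\,\log\log n}.\]
Let $E(N,b)$ be the best worst-case error for convex subsets of the unit disc that can be obtained from at most $2^{b-1}$ convex sets of nondegenerate configurations of at most $N$ points. Our main result, Theorem \ref{thm:main}, states that
\begin{equation}\label{eq:main}
\frac{1}{Nb}\,e^{-21\,\omega(N/b)}\le E(N,b)\le\frac{1}{Nb}\,e^{-\omega(N/b)/6}
\end{equation}
whenever $N/b$ exceeds an absolute constant. For $b=1$, the lower bound shows that no convex set improves the planar exponent of \cite{RiegerV}. The upper bound gains more than every power of $\log N$ over prescribed normals. It comes from a cone defined by at most $4N$ linear inequalities, each involving at most three consecutive points.

In the plane, allowing a rotation of the body does not change the exponent either. For $d\ge3$ it does. In $\R^3$, for instance, one cone approximates every body up to rotation with error $O(N^{-2/3}\log N)$, while prescribed normals cannot go below $cN^{-1/2}/\log N$.

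Convexity always refers to the vertex coordinates. Affine parameterizations with any number of auxiliary variables are therefore covered, and nonlinear ones are not. We do not determine the best exponent for $d\ge3$.

Two ingredients have earlier models. Lemmas \ref{lem:cantor} and \ref{lem:shift} are multiscale versions of the counting bound and of the digit-by-digit construction for sets containing a translate of every $k$-element set, as found in Alon, Bukh and Sudakov \cite{ABS}. Lemma \ref{lem:directions} adapts the cap covering method of Ewald, Larman and Rogers \cite{ELR}.

\medskip

Section \ref{sec:background} fixes notation and shows that the estimate from \cite{RiegerV} is sharp for the cones considered there. Section \ref{sec:chains} derives a rigidity property of convex sets of polygons, and Section \ref{sec:lower} turns it into the lower bound. Section \ref{sec:cone} introduces the new planar cones, and Section \ref{sec:upper} completes the proof of \eqref{eq:main}. Section \ref{sec:rotation} treats approximation up to rotation.

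\section{Background and definitions}\label{sec:background}

Let $d\ge2$. We write $\mc K^d$ for the nonempty compact convex subsets of $\R^d$, $B$ for the closed unit ball, $\dist_H$ for the Hausdorff distance, and $\sigma(K,u):=\max_{x\in K}u^Tx$ for the support function. Logarithms are natural. In Sections \ref{sec:chains}--\ref{sec:upper}, a number is called large if it exceeds a suitable absolute constant.

\subsection{Admissible parameter sets}

A configuration $\bm x=(x_1,\ldots,x_N)\in\R^{d\times N}$ represents the polytope $\co\{\bm x\}:=\co\{x_1,\ldots,x_N\}$.

\begin{definition}
A configuration is nondegenerate if its points are pairwise distinct vertices of their convex hull. A set $\mc C\subset\R^{d\times N}$ is admissible if it is convex and all its elements are nondegenerate.
\end{definition}

The error of a set $\mc C$ of configurations is
\[E(\mc C):=\sup_{K\in\mc K^d,\ K\subset B}\ \inf_{\bm x\in\mc C}\dist_H(K,\co\{\bm x\}).\]
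It does not change when $\mc C$ is replaced by its closure, so degenerate configurations on the relative boundary of a convex set are harmless. For positive integers $N$ and $b$, we let $E(N,b)$ be the infimum of $E(\bigcup_l\mc C_l)$ over all collections of at most $2^{b-1}$ admissible sets $\mc C_l\subset\R^{2\times N_l}$ with $N_l\le N$.

\subsection{Prescribed vertex normals}

For distinct unit vectors $a_1,\ldots,a_N$, the paper \cite{RiegerV} considers
\[\mc C^\flat_{\bm a}:=\{\bm x:a_i^Tx_j\le a_i^Tx_i\text{ for all }i,j\},\qquad
\delta_{\bm a}:=\max_{\|u\|=1}\min_i\|u-a_i\|.\]
Its Sections 4 and 7 show that the interior of $\mc C^\flat_{\bm a}$ is nonempty and admissible, and that $E(\mc C^\flat_{\bm a})\le2\delta_{\bm a}$. The smallest possible $\delta_{\bm a}$ has order $N^{-1/(d-1)}$. For these cones, a shallow tip gives a lower bound.

\begin{lemma}\label{lem:tip}
Let $\nu$ be a unit vector with $\|\nu-a_i\|\ge\delta>0$ for all $i$. Assume that the part of $K\in\mc K^d$ in some half-space $\{x:\nu^Tx\ge c\}$ is a right circular cone of height $h=r\delta/2$ over a ball of radius $r>0$ in the bounding hyperplane. Then $\dist_H(K,\co\{\bm x\})\ge r\delta/8$ for all $\bm x\in\mc C^\flat_{\bm a}$.
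\end{lemma}

\begin{proof}
Place the center of the base at the origin, and suppose that the distance $\eps$ is less than $h/4$. Choose $x_i$ with $\nu^Tx_i\ge h-\eps$ and $y\in K$ with $\|y-x_i\|\le\eps$. Then $y=\lambda h\nu+(1-\lambda)y'$ with $\lambda>1/2$ and $y'$ in the base. Let $\gamma\in[\delta,\pi]$ be the angle between $a_i$ and $\nu$. Since $a_i^Tx_i\ge\sigma(K,a_i)-\eps$, we have
\[r\sin\gamma-2\eps\le a_i^Ty\le\lambda h\cos\gamma+(1-\lambda)r\sin\gamma.\]
Hence $r\sin\gamma-h\cos\gamma<h$. This forces $\gamma<\pi$ and $\tan(\gamma/2)<\delta/2$, which contradicts $\gamma\ge\delta$.
\end{proof}

Taking $K$ to be such a cone with $r=1$ and $\delta=\delta_{\bm a}$ gives
\[\delta_{\bm a}/8\le E(\mc C^\flat_{\bm a})\le2\delta_{\bm a}.\]

\section{Convex sets of chains}\label{sec:chains}

A \emph{chain} with $m$ edges is a sequence $\bm x$ of points $x_j=(p_j,z_j)\in\R^2$, $j=0,\ldots,m$, whose horizontal lengths and slopes
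\[\ell_j(\bm x):=p_j-p_{j-1},\qquad\theta_j(\bm x):=(z_j-z_{j-1})/\ell_j(\bm x)\]
satisfy $\ell_j>0$ and $\theta_1\le\ldots\le\theta_m$. It defines a piecewise linear convex function $F_{\bm x}$ on $[p_0,p_m]$. Edge $j$ \emph{overlaps} an interval if $(p_{j-1},p_j)$ meets the interior of that interval.

The following lemma is the source of the lower bound. Where one chain is almost straight, a second chain with different slopes controls the spacing of its vertices.

\begin{lemma}\label{lem:mix}
Let $\bm x,\bm y$ be chains such that $\bm x+\lambda\bm y$ is a chain for all $\lambda>0$. Let $\theta\in\R$, $\alpha>0$ and $\eta\in(0,1)$, and put
\[r_i:=\ell_i(\bm y)\,|\theta_i(\bm y)-\theta|/\ell_i(\bm x).\]
Let $j<k$, and assume that $|\theta_i(\bm x)-\theta|\le\eta^2\alpha$ for $i=j,k$.
\begin{itemize}
\item[a)] If $\theta_j(\bm y)\ge\theta+\alpha$, then $r_k\ge(1-3\eta)r_j$.
\item[b)] If $\theta_k(\bm y)\le\theta-\alpha$, then $r_j\ge(1-3\eta)r_k$.
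\end{itemize}
\end{lemma}

\begin{proof}
After a shear we have $\theta=0$. In case a), for $i=j,k$,
\[\theta_i(\bm x+\lambda\bm y)=\frac{\theta_i(\bm x)+\lambda r_i}{1+\lambda r_i/\theta_i(\bm y)}.\]
The choice $\lambda=\eta\alpha/r_j$ gives
\[\eta\alpha\,\frac{1-\eta}{1+\eta}\le\theta_j(\bm x+\lambda\bm y)\le\theta_k(\bm x+\lambda\bm y)\le\eta\alpha\Bigl(\eta+\frac{r_k}{r_j}\Bigr),\]
which implies a). For b), reflect in the vertical axis and reverse the labels.
\end{proof}

We also record what uniform approximation says about vertices and slopes.

\begin{lemma}\label{lem:corner}
Let $F$ and $f$ be convex on $[a-h,a+h]$ with $|F-f|\le\eps$.
\begin{itemize}
\item[a)] If the slope of $f$ jumps at $a$ by more than $4\eps/h$, then $F$ is not affine.
\item[b)] If the slopes of $f$ lie in $[\beta,\beta']$, then the one-sided derivatives of $F$ at $a$ lie in $[\beta-2\eps/h,\beta'+2\eps/h]$.
\end{itemize}
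\end{lemma}

\begin{proof}
The second differences of $F$ and $f$ at $a$ with step $h$ differ by at most $4\eps$. Their difference quotients on either half of the interval differ by at most $2\eps/h$.
\end{proof}

\section{A lower bound in the plane}\label{sec:lower}

Throughout this section $M$ is a large real number, and
\begin{gather*}
\Lambda:=\log M,\qquad\rho:=e^{-\omega(M)},\qquad\eps:=\rho^{20}/M,\\
R:=\lceil\omega(M)\rceil,\qquad H:=\lceil\rho^{-2}\rceil,\qquad\eta:=\rho/100.
\end{gather*}
We use repeatedly that $1/\rho$ grows faster than every power of $\Lambda$ and more slowly than every positive power of $M$.

\subsection{Random Cantor sets}

Let $Z_0:=\{[0,1]\}$ and
\[Z_{J+1}:=\{u_k+\rho I:1\le k\le R,\ I\in Z_J^{(k)}\},\]
where $u_k$ is uniform in $[(k-1)/R,(k-\frac12)/R]$, the $Z_J^{(k)}$ are copies of $Z_J$, and all of these are independent. Then $Z_J$ consists of $R^J$ subintervals of $[0,1]$ of length $\rho^J$ with disjoint interiors.

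A finite set $T\subset\R$ \emph{captures} $Z_J$ if there is a map $\phi:[0,1]\to\R$ such that $\phi-\mathrm{id}$ is $\rho$-Lipschitz and $\phi(I)\cap T\neq\emptyset$ for all $I\in Z_J$.

\begin{lemma}\label{lem:cantor}
A fixed finite set $T$ captures $Z_J$ with probability at most $(240R\rho)^J\,\#T$.
\end{lemma}

\begin{proof}
Put $\gamma:=240R\rho$. The case $J=0$ is clear, and we proceed by induction. Suppose that $T$ captures $Z_{J+1}$ through $\phi$, and choose $\tau\in\rho\Z$ with $\tau\le\phi(0)<\tau+\rho$. Then $\phi$ maps $[u_k,u_k+\rho]$ into $W_k:=\tau+u_k+[-\rho,3\rho]$. Therefore
\begin{equation}\label{eq:children}
\rho^{-1}(T\cap W_k)\text{ captures }Z_J^{(k)}\quad\text{for }k=1,\ldots,R.
\end{equation}

Now fix $i\in\Z$ and $\tau\in[i,i+1)$, and let $T_i:=T\cap[i-1,i+3]$. Only points of $T_i$ can lie in $T\cap W_k$, and each does so with probability at most $8R\rho$. The $R$ events in \eqref{eq:children} are independent. By the induction hypothesis, applied conditionally on $u_k$, each has probability at most $8R\rho\gamma^J\#T_i$.

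There are at most $2/\rho\le6^R$ points $\tau\in\rho\Z\cap[i,i+1)$. The probability that \eqref{eq:children} holds for one of them is thus at most
\[\min\{1,(48R\rho\gamma^J\#T_i)^R\}\le48R\rho\gamma^J\#T_i.\]
Summing over $i$ and using $\sum_i\#T_i\le5\#T$ completes the induction.
\end{proof}

\subsection{A random test function}

Let $\mc A$ be the set of all integer powers of $2$ in $[M^{-1}\Lambda^{-2},1/4]$, so that $\#\mc A\le2\Lambda$. Choose $\theta\in[1/4,3/4]$ and $\alpha\in\mc A$ uniformly and independently. Let $J$ be the largest integer with
\begin{equation}\label{eq:J}
(\rho/R)^J\rho^7\alpha\ge\eps.
\end{equation}
Then $J\ge0$, and $\rho^J\ge M^{-2}$ gives $J\le2\Lambda/\omega(M)$.

Divide $[1/8,7/8]$ into $2H$ \emph{blocks} of length $w:=3/(8H)$. Draw $Z_J$, and place in every block $[a,a+w]$ the \emph{leaves} $a+wI$ with $I\in Z_J$. Let $f:[0,1]\to\R$ be the piecewise linear convex function with $f(0)=0$ and initial slope $\theta-\eta^2\alpha/2$, whose slope jumps by $\eta^2\alpha/(2HR^J)$ at the midpoint of every leaf. All slopes of $f$ lie within $\eta^2\alpha/2$ of $\theta$, and hence in $[0,1]$.

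A chain $\bm x$ \emph{follows} $f$ if $[0,1]\subset[p_0,p_m]$ and $\max_{[0,1]}|F_{\bm x}-f-c|<\eps$ for some $c\in\R$. This condition is open in $f$, so the events below are measurable.

\begin{proposition}\label{prop:test}
Let $\mc X$ be a convex set of chains with $m\le M$ edges, all of which satisfy $\ell_j\le M$ and $|\theta_j|\le M$ for every $j$. With probability at least $1/(8\Lambda)$, no element of $\mc X$ follows $f$.
\end{proposition}

\begin{proof}
We may assume that $\mc X\neq\emptyset$.

\medskip\noindent
\emph{Step 1: Making lengths comparable.}
Let $\ell_j^*:=\sup_{\mc X}\ell_j$. For each $j$ pick an element of $\mc X$ with $\ell_j\ge\ell_j^*/2$, and let $\bar{\bm x}$ be the average of these $m$ chains. Let $\mc Y$ consist of all sequences
\[x_j':=x_j+M^{-6}(\bar x_j-\bar x_0),\qquad\bm x\in\mc X.\]
Every positive combination of elements of $\mc Y$ is a translate of a positive multiple of an element of $\mc X$. It is therefore a chain with slopes in $[-M,M]$. On $\mc Y$ we have $M^{-7}\ell_j^*/2\le\ell_j\le2\ell_j^*$, so
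\begin{equation}\label{eq:comparable}
M^{-8}\le\ell_j(\bm y)/\ell_j(\bm x)\le M^8\quad\text{for all }\bm x,\bm y\in\mc Y.
\end{equation}

Passing from $\bm x$ to $\bm x'$ fixes $x_0$. It moves the other vertices to the right by at most $M^{-4}$ and vertically by at most $M^{-3}$. The domain grows, and the function changes by at most $2M^{-3}\le\eps$. Hence, if an element of $\mc X$ follows $f$, then there are $\bm x\in\mc Y$ and $c\in\R$ with
\begin{equation}\label{eq:close}
|F_{\bm x}-f-c|\le2\eps\quad\text{on }[0,1].
\end{equation}
Since $32\eps\le\eta^2\alpha/2$, Lemma \ref{lem:corner} b) shows that such a chain satisfies
\begin{equation}\label{eq:flat}
|\theta_j(\bm x)-\theta|\le\eta^2\alpha\quad\text{whenever edge $j$ overlaps }[1/8,7/8].
\end{equation}
By \eqref{eq:J}, the slope jump in a leaf times half the length of the leaf equals
\[\frac{3\eta^2}{32H^2}\,\alpha(\rho/R)^J\ge\frac{3\eta^2}{32H^2\rho^7}\,\eps>8\eps.\]
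By Lemma \ref{lem:corner} a), the interior of every leaf contains the abscissa of a vertex of $\bm x$.

\medskip\noindent
\emph{Step 2: Finding a scale with few edges.}
Let $\theta_j^-$ and $\theta_j^+$ be the infimum and the supremum of $\theta_j$ on $\mc Y$. Call $\beta\in\mc A$ \emph{available} at $\theta$ if $\theta_j^-<\theta-\beta$ and $\theta+\beta<\theta_j^+$ for some $j$. Let $\beta(\theta)$ be the largest available element, or $\min\mc A$ if there is none, and put
\[S(\theta):=\{j:\theta_j^--\beta(\theta)\le\theta\le\theta_j^++\beta(\theta)\}.\]

Fix $j$ and $\beta\in\mc A$. The set of $\theta\in[1/4,3/4]$ with $\beta(\theta)=\beta$ and $j\in S(\theta)$ has measure at most $6\beta$. This is trivial for $\beta=1/4$. Otherwise $2\beta$ is not available, so $\theta$ lies in $[\theta_j^--\beta,\theta_j^-+2\beta]$ or in $[\theta_j^+-2\beta,\theta_j^++\beta]$.

The expectation of $\#S(\theta)/\beta(\theta)$ is therefore at most $12m\,\#\mc A\le24M\Lambda$. By Markov's inequality and the independence of $\alpha$, the event
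\begin{equation}\label{eq:good}
\alpha=\beta(\theta)\quad\text{and}\quad\#S(\theta)\le48M\Lambda\alpha
\end{equation}
has probability at least $1/(4\Lambda)$. Fix $\theta$ and $\alpha$ satisfying \eqref{eq:good}. It remains to show that \eqref{eq:close} has a solution with conditional probability at most $1/2$.

Every index occurring in \eqref{eq:flat} belongs to $S(\theta)$. If no scale is available, then $\#S(\theta)\le96/\Lambda<1$, and there is no solution. Otherwise, independently of $Z_J$, we fix an index $j_0$ and chains $\bm y^+,\bm y^-\in\mc Y$ with
\[\theta_{j_0}(\bm y^+)\ge\theta+\alpha,\qquad\theta_{j_0}(\bm y^-)\le\theta-\alpha.\]

\medskip\noindent
\emph{Step 3: Rigidity on one block.}
Let $\bm x\in\mc Y$ satisfy \eqref{eq:close}. Either all its edges overlapping $[1/2,7/8]$ have indices $j\ge j_0$, or all its edges overlapping $[1/8,1/2]$ have indices $j\le j_0$. Take $\bm y=\bm y^+$ in the first case and $\bm y=\bm y^-$ in the second, and consider only the edges overlapping the respective interval.

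By \eqref{eq:comparable}, their ratios $r_j$ from Lemma \ref{lem:mix} lie in $[M^{-10},M^{10}]$. By that lemma and \eqref{eq:flat}, one of the sequences $(\log r_j)$ and $(-\log r_j)$ never falls by more than $4\eta$ from a term to any later term. If its oscillation exceeded $12\eta$ on each of the $H$ blocks, it would rise in total by at least $8\eta H>20\Lambda$, which is impossible.

Hence there are a block $[a,a+w]$ and a number $\lambda\in e^{\eta\Z}$ with $|\log\lambda|\le11\Lambda$ such that $|\log(r_j/\lambda)|\le13\eta$ for all edges overlapping this block. For these edges, $|r_j/\lambda-1|\le\rho$. Put
\[t_j:=\sum_{i\le j}\ell_i(\bm y)|\theta_i(\bm y)-\theta|.\]
The piecewise linear function $\Phi$ with $\Phi(p_j)=t_j$ has slope $r_j$ on edge $j$ of $\bm x$. Every leaf contains some $p_j$ with $j\in S(\theta)$. Thus the map $\phi(q):=\Phi(a+wq)/(\lambda w)$ shows that $Z_J$ is captured by
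\[T(\bm y,\lambda):=\{t_j/(\lambda w):j\in S(\theta)\}.\]

\medskip\noindent
\emph{Step 4: Counting.}
There are at most $2(22\Lambda/\eta+1)\le\rho^{-2}$ sets $T(\bm y,\lambda)$, and their list does not depend on $Z_J$. Maximality of $J$ gives $\alpha\rho^J\le\eps R^{J+1}\rho^{-8}$. Moreover,
\[(240R^2)^J\le\Lambda^{4\Lambda/\omega(M)}=\rho^{-4}.\]
By Lemma \ref{lem:cantor} and \eqref{eq:good}, the conditional probability in question is at most
\[\rho^{-2}\cdot48M\Lambda\alpha\,(240R\rho)^J\le48\Lambda R\rho^{-10}M\eps\,(240R^2)^J\le48\Lambda R\rho^6\le\tfrac12.\qedhere\]
\end{proof}

\subsection{From functions to bodies}

Independent copies of $f$ along one boundary defeat many admissible sets at once.

\begin{proposition}\label{prop:lower}
If $N/b$ is large, then $E(N,b)\ge e^{-21\omega(N/b)}/(Nb)$.
\end{proposition}

\begin{proof}
Fix at most $2^{b-1}$ admissible sets $\mc C_l$ with at most $N$ points each. Put
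\[M:=N/b,\quad A:=\lceil\Lambda^3\rceil,\quad a_i:=i(A+2),\quad D:=a_{2b+2}\le5b\Lambda^3.\]
Take independent copies $f_0,\ldots,f_{D-1}$ of $f$. Define the continuous function $g$ on $[0,D]$ by $g(0)=0$ and $g'(k+q)=2k+f_k'(q)$ for almost all $q\in(0,1)$. It is convex, its slope jumps by at least $1$ at every interior integer, and $0\le g\le D^2$. With $\Gamma(p,z):=(p/(2D),z/(2D^2))$, let
\[K:=\Gamma\{(p,z):0\le p\le D,\ g(p)\le z\le D^2\}\subset[0,1/2]^2\subset B.\]

Suppose that $\bm x\in\mc C_l$ and $\dist_H(K,\co\{\bm x\})\le\eps':=\eps/(7D^2)$. The lower boundary of $K$ is $2$-Lipschitz. Hence the lower boundary functions of the two bodies differ by at most $3\eps'$ on $[\eps',1/2-\eps']$. The lower boundary function $F$ of $\Gamma^{-1}\co\{\bm x\}$ thus satisfies $|F-g|<\eps$ on $[1,D-1]$.

By Lemma \ref{lem:corner} with $h=1/2$, the graph of $F$ has vertices $v_1,\ldots,v_{2b+1}$ whose abscissas lie within $1/2$ of $a_1,\ldots,a_{2b+1}$. By the same lemma, the edges between $v_i$ and $v_{i+1}$ satisfy
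\begin{equation}\label{eq:bounds}
0<\ell_j\le A+3,\qquad2a_i-3\le\theta_j\le2a_{i+1}+2.
\end{equation}
We call the index $l$ together with the labels of $v_1,\ldots,v_{2b+1}$ a \emph{pattern}.

No three points of a nondegenerate configuration are collinear. As $\mc C_l$ is connected, the counterclockwise order of the labels is the same throughout $\mc C_l$. The number of possible patterns is therefore at most
\[2^b(2b+1)\binom N{2b+1}\le2^b3^b(2M)^{3b}=(48M^3)^b.\]

Fix a pattern. For $i=1,\ldots,2b$, restrict the elements of $\Gamma^{-1}\mc C_l$ to the labels running counterclockwise from that of $v_i$ to that of $v_{i+1}$. Let $\mc X_i$ be the set of restrictions that satisfy \eqref{eq:bounds}. These conditions amount to linear inequalities, so $\mc X_i$ is a convex set of chains. It does not depend on $g$. At least $b$ of the sets $\mc X_i$ have at most $M$ edges.

For such an $i$ and each $k\in\{a_i+1,\ldots,a_i+A\}$, the image of $\mc X_i$ under $(p,z)\mapsto(p-k,z-2kp)$ satisfies the assumptions of Proposition \ref{prop:test}. If the pattern occurs, then this image contains a chain that follows $f_k$. These events concern distinct $f_k$ and are independent. The pattern therefore occurs with probability at most
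\[(1-1/(8\Lambda))^{Ab}\le e^{-b\Lambda^2/8}.\]
Since $48M^3e^{-\Lambda^2/8}<1$, there is a realization of $K$ for which no pattern occurs. Consequently,
\[E\Bigl(\bigcup_l\mc C_l\Bigr)\ge\eps'\ge\frac{\rho^{20}}{175Mb^2\Lambda^6}\ge\frac{\rho^{21}}{Nb}.\qedhere\]
\end{proof}

\section{The cone $\mc C_{\bm T}$}\label{sec:cone}

Lemma \ref{lem:mix} leaves some freedom in the spacing of the vertices wherever the boundary turns. We now build cones that use this freedom.

Given $\tau>0$ and a set $T$ of knots $t_0<\ldots<t_m$ with $m\ge1$, consider the following conditions on points $(p_j,z_j)$, where $\Delta$ denotes the backward difference:
\begin{align}
|\Delta z_j|&\le\tau\Delta p_j&&(1\le j\le m),\label{eq:arc1}\\
\frac{\Delta z_j\pm2\tau\Delta p_j}{\Delta t_j}&\le\frac{\Delta z_{j+1}\pm2\tau\Delta p_{j+1}}{\Delta t_{j+1}}&&(1\le j<m).\label{eq:arc2}
\end{align}
Condition \eqref{eq:arc2} is imposed once with both upper and once with both lower signs. Translating or dilating the knots does not change it.

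Let $G\ge4$, let $\tau:=\tan(\pi/G)$, and let $\bm T=(T_1,\ldots,T_G)$ be knot sets with $\#T_i=m_i+1$. Split a cyclic sequence of $m_1+\ldots+m_G$ points into $G$ consecutive arcs with $m_1,\ldots,m_G$ edges. We define $\mc C_{\bm T}$ by requiring that the $i$-th arc satisfy \eqref{eq:arc1} and \eqref{eq:arc2} for the knots $T_i$, in the coordinate frame rotated by $2\pi i/G$. This is a polyhedral cone with at most four inequalities per point.

\begin{lemma}\label{lem:cone}
The interior of $\mc C_{\bm T}$ is nonempty and admissible.
\end{lemma}

\begin{proof}
Normalize each knot set so that its endpoints are $0$ and $1$. In the $i$-th frame, take a translate of the arc $(t_j,\tau t_j(t_j-1)/2)$. The chords of these arcs are the unit vectors with angles $2\pi i/G$, so the arcs can be joined to a closed polygon. It satisfies all inequalities strictly. Hence the interior is nonempty and is described by the strict inequalities.

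At an interior point, the edges of an arc have slopes $\theta_j\in(-\tau,\tau)$, and $\Delta p_j/\Delta t_j>0$. By \eqref{eq:arc2}, the positive sequence $(2\tau+\theta_j)\Delta p_j/\Delta t_j$ increases strictly, while the positive sequence $(2\tau-\theta_j)\Delta p_j/\Delta t_j$ decreases strictly. Their quotient increases strictly, and so does $\theta_j$.

The edge directions of the $i$-th arc thus increase strictly within the interval $((2i-1)\pi/G,(2i+1)\pi/G)$. The closed polygon turns strictly to the left at every point and makes exactly one full turn, so it is nondegenerate.
\end{proof}

\section{Approximation in the plane}\label{sec:upper}

Our knots consist of a coarse grid and a sparse collection of fine patches. We will deform the abscissas slightly so that every strongly curved part of an arc lies in a fine patch.

Let $Q$ be a large integer, and put
\[X:=Q^Q,\qquad L:=\lfloor\sqrt Q/4\rfloor,\qquad k:=Q^{L-3}.\]
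For $0\le i<Q$, the $i$-th digit of $t\in\R$ is $\lfloor t/Q^i\rfloor\bmod Q$. We call it \emph{small} if it equals $0$, $1$ or $Q-1$. Let $T_Q$ consist of all integers in $[0,X]$ that are multiples of $k$, or lie within $2X/k$ of $0$ or $X$, or have at least $a:=\lceil Q^{3/4}/4\rceil$ small digits.

The proportion of integers in $[0,X)$ with the last property is at most $\binom Qa(3/Q)^a\le3^a/a!\le1/k$. Therefore
\begin{equation}\label{eq:size}
\#T_Q\le7X/k.
\end{equation}

\begin{lemma}\label{lem:shift}
Let $q_1<\ldots<q_m$ be points of $[X/k,X-X/k]$ with $m\le2k$. There is a continuous piecewise linear function $s$ on $[0,X]$, with breakpoints among the $q_j$, such that $s(0)=s(X)=0$, $|s'|\le1/(kQ)$, and all integers within $3k$ of any point $q_j+s(q_j)$ belong to $T_Q$.
\end{lemma}

\begin{proof}
An \emph{$i$-cluster} is a maximal run of consecutive points $q_j$ with gaps less than $Q^i$. Clusters always refer to the original positions.

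We move the points in stages $i=L,L+1,\ldots,Q-2L$. At stage $i$, choose a uniformly random point in every $(i+L)$-cluster, independently of all other choices. Call the members of its $(i-L)$-cluster \emph{served}. Translate the whole $(i+L)$-cluster by one of $0,Q^i,\ldots,(Q-1)Q^i$, so that its first served point has $i$-th digit $0$. Let $s(q_j)$ be the total displacement of $q_j$, and interpolate linearly with $s(0)=s(X)=0$.

A gap of original length $g$ changes at stage $i$ only if $g\ge Q^{i+L}$, and then by less than $Q^{i+1}$. At any time, its total change is at most $2Q^{1-L}g\le g/(kQ)$. Moreover,
\[0\le s(q_j)\le2Q^{Q-2L+1}\le\frac{X/k}{kQ}.\]
This proves $|s'|\le1/(kQ)$. It also shows that the integers in the statement lie in $[0,X]$.

After stage $i$, a served point lies within $2mQ^{i-L}\le4Q^{i-3}$ of a number with $i$-th digit $0$. Since $3k\le3Q^{i-3}$, all numbers within $3k$ of the served point have a small $i$-th digit. Later stages preserve this property, because they move the point by multiples of $Q^{i+1}$. It thus suffices to serve every point at least $Q^{3/4}/4$ times.

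Fix a point, and let $w_i\in[1,m]$ be the size of its $i$-cluster. It is served at stage $i$ with probability $w_{i-L}/w_{i+L}$, independently over the stages. The product of these probabilities telescopes and is at least
\[m^{-2L}\ge Q^{-2L^2}\ge Q^{-Q/8}.\]
There are at least $Q/2$ stages. By the inequality of arithmetic and geometric means, the probabilities sum to at least $Q^{3/4}/2$. By Chernoff's inequality, the point is served fewer than $Q^{3/4}/4$ times with probability at most $\exp(-Q^{3/4}/16)<1/(2k)$. A union bound over the points finishes the proof.
\end{proof}

The turning of an arc near the points $q_j$ is enough to accommodate the kinks of $s$.

\begin{proposition}\label{prop:arc}
For every large real $n$ there are knots $t_0<\ldots<t_m$ with $m\le n$ and the following property. For all $\ell,\tau>0$ and every convex $f\in C^1[0,\ell]$ with $|f'|\le\tau$, there are $0=p_0<\ldots<p_m=\ell$ such that the points $(p_j,f(p_j))$ satisfy \eqref{eq:arc1} and \eqref{eq:arc2}, and their linear interpolant differs from $f$ by at most $\tau\ell\,n^{-1}e^{-\omega(n)/5}$.
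\end{proposition}

\begin{proof}
Take the largest $Q$ with $7X/k\le n$, and use the knots $T_Q$. By \eqref{eq:size} there are at most $n$ of them. Maximality gives $n\le7e(Q+1)X/k$. Hence $\log n\sim Q\log Q$ and $\log k\sim\omega(n)/4$ as $n\to\infty$, and so $2/X\le n^{-1}e^{-\omega(n)/5}$. After rescaling both axes, it suffices to achieve the error $2$ for $\ell=X$ and $\tau=1$.

\medskip

The measure $\mu:=df'$ has no atoms and has mass at most $2$. Divide $[0,X]$ into cells of length $k$, and call a cell \emph{heavy} if its mass is at least $1/k$. There are at most $2k$ heavy cells. Let $I_i$ be those contained in $[X/k,X-X/k]$, and let $q_i$ be the barycenter of $\mu$ on $I_i$.

Take $s$ from Lemma \ref{lem:shift}. The jump $c_i$ of $s'$ at $q_i$ satisfies $|c_i|\le2/(kQ)$. Define
\[\psi(p):=p+s'(0)p+\sum_i\frac{c_i}{\mu(I_i)}\int_{I_i}(p-r)_+\,d\mu(r).\]
Outside the interiors of the $I_i$, we have $\psi(p)=p+s(p)$. On $I_i$, the derivative $\psi'$ lies between the two adjacent values of $1+s'$. Thus $\psi$ is a $C^1$ bijection of $[0,X]$ with $1/2\le\psi'\le3/2$, and
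\[|\psi'(\tilde p)-\psi'(p)|\le\tfrac2Q\,\bigl(f'(\tilde p)-f'(p)\bigr)\quad\text{for }p<\tilde p.\]

Put $p_j:=\psi^{-1}(t_j)$. Condition \eqref{eq:arc1} is clear. For $p<\tilde p$ we have
\[(f'(\tilde p)\pm2)\psi'(p)-(f'(p)\pm2)\psi'(\tilde p)\ge\bigl(\tfrac12-\tfrac6Q\bigr)\bigl(f'(\tilde p)-f'(p)\bigr)\ge0.\]
Hence both functions $(f'\pm2)/\psi'$ are nondecreasing. This means that both functions $(f\pm2\,\mathrm{id})\circ\psi^{-1}$ are convex, which gives \eqref{eq:arc2}.

\medskip

The interpolation error on $[p_{j-1},p_j]$ is at most $\frac14\Delta p_j\,\mu([p_{j-1},p_j])$. For every heavy cell $I$, all integers of $[0,X]$ within distance $1$ of $\psi(I)$ are knots. Indeed, $\psi(I_i)$ has length at most $2k$ and contains $q_i+s(q_i)$, while the remaining heavy cells are mapped to within $3X/(2k)$ of $0$ or $X$.

An edge that overlaps a heavy cell therefore has $\Delta t_j=1$ and $\Delta p_j\le2$, and its error is at most $1$. Any other edge has $\Delta p_j\le2k$ and overlaps at most three cells, none of them heavy. Its error is at most $\frac14\cdot2k\cdot\frac3k<2$.
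\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $n_0$ such that for all integers $b\ge1$ and $N\ge n_0b$,
\[\frac{1}{Nb}\,e^{-21\,\omega(N/b)}\le E(N,b)\le\frac{1}{Nb}\,e^{-\omega(N/b)/6}.\]
The upper bound is achieved by interiors of cones $\mc C_{\bm T}$.
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower}. For the upper bound let $G:=\max\{4,\lceil b/2\rceil\}$, so that $b/2\le G\le4b$ and $\tau=\tan(\pi/G)\le4/G$.

For positive integers $g_1,\ldots,g_G$ with sum $2G$, let $T_i$ be the knots from Proposition \ref{prop:arc} for
\[n_i:=g_iN/(2G)\ge N/(8b).\]
The resulting cone $\mc C_{\bm T}$ has at most $N$ points. If $b\le8$, we use only the choice $(2,2,2,2)$. Otherwise we use all $\binom{2G-1}{G-1}\le2^{2G-2}\le2^{b-1}$ choices.

By density it suffices to approximate a smooth and strictly convex body $K\subset B$. Cut its boundary at the points where the counterclockwise tangent has angle $(2i-1)\pi/G$. In the $i$-th frame, the $i$-th piece is the graph of a convex $C^1$ function with slopes in $[-\tau,\tau]$ over an interval of length $\ell_i$. We have $\ell_i\le2$ and $\sum_i\ell_i\le2\pi$.

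One of our choices satisfies $\ell_i\le2\pi g_i/G$ for all $i$. For $b\le8$ this is immediate, and otherwise it follows from $\sum_i\lceil G\ell_i/(2\pi)\rceil\le2G$. Applying Proposition \ref{prop:arc} to every piece yields an inscribed polygon in $\mc C_{\bm T}$ with error at most
\[\max_i\frac{\tau\ell_i}{n_i}e^{-\omega(n_i)/5}\le\frac{32\pi}{Nb}\,e^{-\omega(N/(8b))/5}\le\frac1{Nb}\,e^{-\omega(N/b)/6}.\]
By Lemma \ref{lem:cone}, the interior of $\mc C_{\bm T}$ is admissible and dense in $\mc C_{\bm T}$.
\end{proof}

In particular, the rate of unrestricted polygons cannot be reached with few convex pieces.

\begin{corollary}
For every $C>0$ there is $c>0$ with the following property. If $N$ is sufficiently large and a union of admissible planar sets with at most $N$ points has error at most $CN^{-2}$, then it consists of at least $2^{cN}$ sets.
\end{corollary}

\begin{proof}
For a finite union, take the least $b$ such that there are at most $2^{b-1}$ sets. With $n:=N/b$, Theorem \ref{thm:main} gives $n<n_0$ or $ne^{-21\omega(n)}\le C$. In both cases $n$ is bounded in terms of $C$.
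\end{proof}

\section{Approximation up to rotation in $\mc K^d$}\label{sec:rotation}

If an optimization problem is invariant under rotations, it is enough to approximate one rotated copy of each body. The corresponding error is
\[\tilde E(\mc C):=\sup_{K\in\mc K^d,\ K\subset B}\ \inf_{U\in SO(d)}\ \inf_{\bm x\in\mc C}\dist_H(UK,\co\{\bm x\}).\]
From now on, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

In the plane, rotations do not improve the exponent.

\begin{corollary}
For large $N$, every admissible $\mc C\subset\R^{2\times N}$ satisfies $\tilde E(\mc C)\ge N^{-1}e^{-22\omega(N)}$.
\end{corollary}

\begin{proof}
Let $b:=\lceil3\log_2N\rceil$. The union of $2^{b-1}$ equally spaced rotations of $\mc C$ has error at most $\tilde E(\mc C)+4\pi N^{-3}$. Now apply Theorem \ref{thm:main}.
\end{proof}

Nor do they improve it for prescribed normals in higher dimensions.

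\begin{proposition}
Let $d\ge3$ and $N\ge C$. Then every choice of $N$ normals satisfies $\tilde E(\mc C^\flat_{\bm a})\ge cN^{-1/(d-1)}/\log N$.
\end{proposition}

\begin{proof}
Choose $\delta=cN^{-1/(d-1)}$ so that the $2\delta$-neighborhood of the normals covers at most half of the sphere. Take a $\delta$-net $\mc U$ of $SO(d)$ in the operator norm with $\#\mc U\le N^C$. Draw $k:=\lceil\log_2(4\#\mc U)\rceil$ independent uniform unit vectors $\nu_j$.

With probability at least $3/4$, every $U\in\mc U$ maps some $\nu_j$ outside that neighborhood. Since $d\ge3$, with probability at least $1/2$ the mutual distances of the $\nu_j$ exceed $4r$, where $r:=c/k$. Fix vectors with both properties. Then every rotation maps some $\nu_j$ to distance at least $\delta$ from all normals.

The caps of $B$ with axes $\nu_j$ and base radius $r$ are disjoint, and their heights are at least $r^2/2\ge r\delta/2$. Replace each cap by the right circular cone of height $r\delta/2$ over its base. The resulting set $K$ is convex, being the intersection of $B$ with the corresponding unbounded cones. Lemma \ref{lem:tip} applies to every rotation of $K$ and gives the lower bound $r\delta/8$.
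\end{proof}

A different cone does profit from rotations. Its points lie in parallel hyperplanes and have prescribed normals within these hyperplanes. Let $S\subset[0,1]\times S^{d-2}$ be a finite set of labels. We define $\mc C_S$ as the set of configurations
\[x_{t,u}=(p+tq,\ y_{t,u})\in\R\times\R^{d-1},\qquad(t,u)\in S,\]
where $p\in\R$, $q>0$, and
\begin{align*}
u^Ty_{t,u'}&<u^Ty_{t,u}&&\text{if }u'\neq u,\\
(t''-t)u^Ty_{t',u'}+(t-t')u^Ty_{t'',u''}&<(t''-t')u^Ty_{t,u}&&\text{if }t'<t<t''
\end{align*}
whenever the labels involved belong to $S$.

\begin{lemma}\label{lem:slices}
The cone $\mc C_S$ is admissible. Let the first coordinate of $K\in\mc K^d$ range over $[p,p+q]$, and let $y_{t,u}$ maximize $u^Ty$ subject to $(p+tq,y)\in K$. Then the resulting configuration lies in the closure of $\mc C_S$.
\end{lemma}

\begin{proof}
The set $\mc C_S$ is convex. Fix one of its elements and a label $(t,u)$, and consider the planar points $(t',u^Ty_{t',u'})$. By the second group of inequalities, every slope from the left into $(t,u^Ty_{t,u})$ exceeds every slope from this point to the right. Choose $\beta$ strictly between these two sets of slopes. Together with the first group, this shows that $u^Ty_{t',u'}-\beta t'$ is maximal only at the label $(t,u)$. Hence the configuration is nondegenerate.

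The choice $y_{t,u}=(2-t^2)u$ satisfies the strict inequalities, so every solution of the weak inequalities lies in the closure. The configuration obtained from $K$ is such a solution because $K$ is convex.
\end{proof}

To choose the direction of the slices, we examine caps. Let $0<\eps\le1/4$ and $K=K_0+\eps B$ with $K_0\in\mc K^d$ and $K_0\subset B$. For $\nu,\xi\in\R^d$ put
\begin{gather*}
D_\nu(x):=\sigma(K,\nu)-\nu^Tx,\qquad K_\nu:=\{x\in K:D_\nu(x)\le\eps\},\\
\|\xi\|_\nu:=\eps^{-1}\max_{x,y\in K_\nu}\xi^T(x-y),\qquad V_\nu:=\{\xi:\|\xi\|_\nu\le1\}.
\end{gather*}
For a unit vector $\nu$, the cap $K_\nu$ contains a ball of diameter $\eps$ and has diameter at most $4$. Hence $\frac\eps4B\subset V_\nu\subset B$, and we also have $\pm\nu\in V_\nu$.

Fix $x_\nu\in K$ with $D_\nu(x_\nu)=0$. Contracting $x\in K$ towards $x_\nu$ until it enters $K_\nu$ gives
\begin{equation}\label{eq:depth}
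|\xi^T(x-x_\nu)|\le\max\{\eps,D_\nu(x)\}\,\|\xi\|_\nu.
\end{equation}

The next lemma bounds the set of directions in which some long cap is thin.

\begin{lemma}\label{lem:directions}
Let $\lambda,w>0$. Consider the unit vectors $v$ for which there is a unit vector $\nu$ such that $\diam K_\nu\ge\lambda$ and $K_\nu$ has width at most $w$ in direction $v$. They are contained in a set of spherical measure at most $Cw^{d-1}\lambda^{-2}\eps^{-(d-2)}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:slow}
\tfrac12\|\cdot\|_\nu\le\|\cdot\|_{\nu'}\le2\|\cdot\|_\nu\quad\text{for all }\nu'\in\nu+\tfrac14V_\nu.
\end{equation}
By \eqref{eq:depth}, the number $\nu'^T(x_\nu-x)=D_{\nu'}(x)-D_{\nu'}(x_\nu)$ differs from $D_\nu(x)$ by at most $\frac14\max\{\eps,D_\nu(x)\}$. In particular, $0\le D_{\nu'}(x_\nu)\le\eps/4$. Consequently, $D_\nu(x)\le\eps/2$ implies $x\in K_{\nu'}$, which in turn implies $D_\nu(x)\le2\eps$. So $K_{\nu'}$ lies between the dilates of $K_\nu$ about $x_\nu$ with factors $1/2$ and $2$, and \eqref{eq:slow} follows.

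\medskip

Next let $W:=\{\nu\in[-2,2]^d:\diam K_\nu\ge\lambda/2\}$ and $s:=8\sqrt d\,\eps/\lambda$. For $\nu\in W$, the cap has width at least $\lambda/(2\sqrt d)$ in some coordinate direction $e_i$. Hence
\[\sigma(K,\nu+se_i)+\sigma(K,\nu-se_i)-2\sigma(K,\nu)\ge2\eps.\]
This second difference is nonnegative for all $\nu$. Its integral over any segment parallel to $e_i$ telescopes and is at most $4s^2$, because $\sigma(K,\cdot)$ is $2$-Lipschitz. It follows that $\vol W\le C\eps/\lambda^2$.

\medskip

Choose a maximal family of unit vectors $\nu_j$ with $\diam K_{\nu_j}\ge\lambda$ for which the sets $\nu_j+\frac14V_{\nu_j}$ are pairwise disjoint. By \eqref{eq:slow} these sets lie in $W$, so
\[\sum_j\vol V_{\nu_j}\le C\eps/\lambda^2.\]
Let $v$ and $\nu$ be as in the statement. Then $\nu+\frac14V_\nu$ meets some $\nu_j+\frac14V_{\nu_j}$, and \eqref{eq:slow} gives $\|v\|_{\nu_j}\le4\|v\|_\nu\le r:=4w/\eps$. Thus the segment $[0,v]$ lies in $B\cap rV_{\nu_j}$.

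Let $P_j$ be the orthogonal projection of $V_{\nu_j}$ onto $\nu_j^\perp$. The inclusion $\frac12V_{\nu_j}+\frac12[-\nu_j,\nu_j]\subset V_{\nu_j}$ gives $\vol_{d-1}P_j\le2^{d-1}\vol V_{\nu_j}$. Therefore
\[\vol(B\cap rV_{\nu_j})\le2r^{d-1}\vol_{d-1}P_j\le Cr^{d-1}\vol V_{\nu_j}.\]
Summation over $j$ proves the lemma.
\end{proof}

Combining the two lemmas gives our final result.

\begin{theorem}
For $d\ge3$ and $N\ge C$ there is an admissible cone $\mc C_S$ with at most $N$ points such that
\[\tilde E(\mc C_S)\le C\,N^{-\frac{d-1}{d(d-2)}}\log N.\]
\end{theorem}

\begin{proof}
Let $0<\eps\le1/4$, and let $\lambda$ range over the numbers $2^i\eps$ in $[\eps,4]$. There are at most $C\log(1/\eps)$ of them. Put
\[w_\lambda:=c\,\bigl(\lambda^2\eps^{d-2}/\log(1/\eps)\bigr)^{1/(d-1)},\]
with $c$ so small that the sets from Lemma \ref{lem:directions} for the pairs $(\lambda,w_\lambda)$ cannot cover the sphere.

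Let $T_\lambda\subset[0,1]$ be an equidistant grid containing $0$ and $1$, with spacing at most $w_\lambda/4$ and at most $C/w_\lambda$ points. Let $U_\lambda$ be an $\eps/(4\lambda)$-net of $S^{d-2}$ with at most $C(\lambda/\eps)^{d-2}$ points. Put $S:=\bigcup_\lambda T_\lambda\times U_\lambda$. Since $d-2\ge2/(d-1)$, we have
\begin{equation}\label{eq:labels}
\#S\le C\eps^{-d(d-2)/(d-1)}\log^{3/2}(1/\eps).
\end{equation}

Let $K_0\subset B$ belong to $\mc K^d$, and put $K:=K_0+\eps B$. By Lemma \ref{lem:directions}, we can rotate $K_0$ so that, for all $\lambda$ and all unit vectors $\nu$ with $\diam K_\nu\ge\lambda$, the cap $K_\nu$ has width greater than $w_\lambda$ in the first coordinate. Take the configuration $\bm x$ in $K$ from Lemma \ref{lem:slices}, and note that $q\le4$.

Fix a unit vector $\nu=(\nu_1,\hat\nu)$, and choose $\lambda$ with $\lambda\le\diam K_\nu<2\lambda$. There is $x\in K_\nu$ with first coordinate $p+tq$ for some $t\in T_\lambda$. Choose $u\in U_\lambda$ such that $\xi:=(0,\|\hat\nu\|u-\hat\nu)$ has length at most $\eps/(4\lambda)$. Then $\|\xi\|_\nu\le1/2$.

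The point $z:=x_{t,u}$ lies in the same slice as $x$ and satisfies $(\nu+\xi)^Tz\ge(\nu+\xi)^Tx$. By \eqref{eq:depth},
\[D_\nu(z)\le D_\nu(x)+\xi^T(z-x)\le\eps+\tfrac12\max\{\eps,D_\nu(z)\}+\tfrac12\eps,\]
so $D_\nu(z)\le3\eps$. As $\nu$ was arbitrary, we obtain $\dist_H(K,\co\{\bm x\})\le3\eps$ and hence $\tilde E(\mc C_S)\le4\eps$.

Finally take $\eps=CN^{-(d-1)/(d(d-2))}\log N$. Since $d(d-2)/(d-1)\ge3/2$, estimate \eqref{eq:labels} gives $\#S\le N$.
\end{proof}

\end{document}
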